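# Nontermination Sets of Real Linear Lasso Programs Are Exactly the Convex $F_\sigma$ Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets occur as the set of nonterminating inputs of a linear lasso program. The programs have real-valued variables, may use auxiliary variables, and consist of a stem and a loop that are conjunctions of non-strict linear inequalities. A subset of $\mathbb R^n$ occurs if and only if it is convex and a countable union of closed sets. With rational coefficients, exactly the convex $\Sigma^0_2$ sets occur. In both cases one rational loop serves for all such subsets of $\mathbb R^n$, and only the stem changes.

It follows that termination of lassos with rational coefficients is $\Pi^0_2$-complete, so no effectively checkable kind of nontermination argument is complete for them. Equality of their nontermination sets is $\Pi^1_1$-complete. One nondeterministic assignment in the loop suffices for these results. In contrast, termination is decidable for rational lassos whose loop is a deterministic affine update with nonnegative real eigenvalues.

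## 1 Introduction

No algorithm can tell of every program whether it terminates, so tools look for finite arguments that settle the question one way or the other. Much of this work is done on *linear lasso programs*. These consist of a stem, which is executed once, and a loop, each given by a conjunction of linear inequalities.

Leike and Heizmann [12] proposed to certify nontermination of a lasso by a *geometric nontermination argument*, which describes an infinite execution as a sum of geometric series. Their completeness theorem covers deterministic loops with nonnegative eigenvalues and no stem. They also observed that their fixed point lemma fails once a stem is present.

The case without a stem is now understood. Over the reals, every nonterminating loop has an exponential-polynomial execution, and termination is decidable [8] and coNP-complete [22, 24]. But the stem is what connects a loop to the program around it. To handle stems, we have to know *from which states* a loop can run forever.

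In this paper we determine what these sets can be. Variables range over $\mathbb R$, all inequalities are non-strict, and a program may have auxiliary variables besides its $n$ inputs. The *nontermination set* consists of the inputs that have at least one infinite execution. Our main result (Theorem 10) has two parts.

* The nontermination sets of linear lasso programs are exactly the convex $F_\sigma$ sets. One rational loop with $n+4$ variables produces all of them as its stem varies.
* The nontermination sets of linear lasso programs with rational coefficients are exactly the convex $\Sigma^0_2$ sets, that is, the convex sets that are effectively $F_\sigma$. Again one loop suffices for each $n$.

In particular, every closed convex set, every open convex set and every convex semialgebraic set is a nontermination set.

```
(a) a := nondet();          (b) while (a <= 1):
    while (a >= 0):               (a, b) := ((3*a - 4*b)/5,
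      a := a + b;                            (4*a + 3*b)/5);
      b := b + c;

(c) θ := C;  q := C²;
    while (0 <= q <= 4):
      p := nondet();  r := nondet();
      assume(0 <= r <= p/4  and  0 <= θ - p - r <= (1 - p)/4);
      θ := 8*(θ - p);
      q := 64*(q - p - 2*r);
```

**Fig. 1.** Three linear lasso programs. In (c), $C$ is a real constant.

Figure 1 shows three phenomena that a characterization must account for. Program (a), with inputs $b$ and $c$, can run forever if and only if $c>0$, or $c=0$ and $b\ge0$. The unbounded choice in its stem makes this set neither open nor closed. Program (b) rotates by an irrational multiple of $\pi$, and its nontermination set is the unit disc. It tests infinitely many half-planes, one in each iteration.

Program (c) shows how to take control of such a sequence of tests. Let $C=\sum_t u_t8^{-t}$ with $u_t\in\{0,1\}$. We would like $p$ to be the leading digit of $\theta$. A conjunction of linear inequalities cannot say that $p\in\{0,1\}$, so consider the quantity $q-\theta^2$, which is initially zero. An iteration with $p\in\{0,1\}$ multiplies it by $64$, and an iteration with fractional $p$ yields a strictly smaller value. Once the quantity is negative it diverges, and the execution gets stuck. Hence every infinite execution chooses $p=u_t$ in iteration $t$. If $u$ is not eventually periodic, no such execution is a sum of geometric series.

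A rational stem cannot assign an irrational $C$ and its square. We therefore let the stem guess both numbers and let the loop verify them, using the digits that it reads. This is circular, since the digits are reliable only if the guess was right. The central estimate of the paper shows that the error which fractional digits cause in the verification is too small to pay for them.

We construct these forced executions in Section 3 and prove the characterization in Section 4. Section 5 draws the consequences for termination analysis.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and $\mathbf e_i$ for the unit vector with index $i$. Positions in words are counted from $0$.

### 2.1 Linear Lasso Programs

**Definition 1 (Linear Lasso Program).** A *linear lasso program* $L=(\mathrm{STEM},\mathrm{LOOP})$ with $d$ variables consists of two relations on $\mathbb R^d$. Each is defined by finitely many non-strict affine inequalities, with real coefficients, in the current state $\mathbf v$ and the next state $\mathbf v'$. A program, stem or loop is *rational* if its coefficients are rational.

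The variables of a rational program still range over $\mathbb R$. A *run* of the loop is a sequence $\mathbf v_0,\mathbf v_1,\dots$ with $(\mathbf v_t,\mathbf v_{t+1})\in\mathrm{LOOP}$. Its *length* is its number of transitions. An *execution* of $L$ is a state $\mathbf v_{-1}$ followed by a run such that $(\mathbf v_{-1},\mathbf v_0)\in\mathrm{STEM}$.

**Definition 2 (Nontermination Set).** Fix $n\le d$. The *input* of an execution is the vector of the first $n$ coordinates of $\mathbf v_{-1}$. The *nontermination set* $\mathrm{NT}(L)\subseteq\mathbb R^n$ is the set of inputs of infinite executions. The program *terminates* if $\mathrm{NT}(L)=\emptyset$.

We will describe loops using *local variables*, which are existentially quantified within one transition. Fourier–Motzkin elimination removes them effectively and preserves rationality. We apply it after all constraints have been assembled, so local variables do not count as program variables.

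### 2.2 Countable Unions of Closed Sets

**Definition 3 ($F_\sigma$ and $\Sigma^0_2$ Sets).** A set $S\subseteq\mathbb R^n$ is $F_\sigma$ if $S=\bigcup_{j\ge1}F_j$ with all $F_j$ closed. It is $\Sigma^0_2$ if, for some such decomposition, an algorithm given $j$ enumerates open boxes with rational corners whose union is $\mathbb R^n\setminus F_j$. We call this algorithm a *description* of $S$.

### 2.3 Queue Machines

A *queue machine* has a finite set $Z$ of control states with an initial state $z_0$, a queue alphabet $\Sigma$, an output alphabet $\Gamma$, a number $\ell\ge2$, and maps
$$\delta:Z\times\Sigma\to Z,\qquad w:Z\times\Sigma\to\Sigma^\ell,\qquad \omega:Z\times\Sigma\to\Gamma .$$
It starts with a word $\sigma$ of length $K\ge2$ in its queue. In step $t$ it removes the first letter $u_t$. With $\tau_t=(z_t,u_t)$, it then appends $w(\tau_t)$, outputs $\omega(\tau_t)$ and moves to state $\delta(\tau_t)$. Thus
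$$u=\sigma\,w(\tau_0)\,w(\tau_1)\cdots,\qquad \tau_t=(z_t,u_t),\qquad z_{t+1}=\delta(\tau_t).\tag{1}$$
These equations have only one solution, because position $t$ of the concatenation depends only on $\sigma$ and $\tau_0,\dots,\tau_{t-1}$.

**Lemma 4 (Universal Queue Machine).** *Let $\Gamma$ be a finite alphabet containing a letter $\mathsf{skip}$. There is a queue machine with the following property. From a Turing machine that prints an infinite word over $\Gamma\setminus\{\mathsf{skip}\}$, one can compute an initial word $\sigma$ for which the output, with all letters $\mathsf{skip}$ deleted, is the printed word.*

*Proof.* It is standard that a machine which may append words of different lengths can simulate a universal Turing machine (see, e.g., [11]). It cycles the configuration through its queue, which never becomes empty. Let it output $\mathsf{skip}$ whenever nothing is printed.

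Pad all appended words to a common length $\ell\ge2$ with a new letter $\#$, and pad the initial word if necessary. On removing $\#$, the machine keeps its state, appends $\#^\ell$ and outputs $\mathsf{skip}$. This only inserts finite delays. ∎

## 3 Generators

**Definition 5 (Generator).** A *generator* for a word $\alpha\in\Gamma^{\mathbb N}$ consists of a loop, whose local variables include $\mathbf o=(o_\gamma)_{\gamma\in\Gamma}$, and a *start polyhedron* of states, such that the following hold.

* (existence) Some infinite run begins in the start polyhedron.
* (forcing) On every such run, and for all admissible values of the local variables, $\mathbf o=\mathbf e_{\alpha_t}$ in transition $t$.

### 3.1 Arbitrary Words

Let $\Sigma=\{0,\dots,m-1\}$ with $m\ge2$, and put $\beta=4m$. For a finite or infinite word $u$ over $\Sigma$ define $[u]=\sum_tu_t\beta^{-t}$. Then
$$0\le[u]-u_0\le\frac{m-1}{\beta-1}<\frac14 .$$
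Hence $[u]\in[0,m]$, and an infinite word is determined by its value.

The *decoder* is the rational loop with program variables $\theta,q$, local variables $p_a,r_a$ for $a\in\Sigma$, and the constraints
$$
\begin{aligned}
&\text{(digit)}&& p_a\ge0,\qquad \sum_ap_a=1,\qquad 0\le r_a\le p_a/4,\\
&\text{(shift)}&& \theta=\sum_a(ap_a+r_a),\qquad \theta'=\beta\sum_ar_a,\\
&\text{(square)}&& q=\sum_a(a^2p_a+2ar_a)+\beta^{-2}q',\qquad 0\le q\le m^2 .
\end{aligned}
$$
They imply $0\le\theta\le m$. Figure 1(c) is the case $m=2$.

**Lemma 6 (Cost of Fractional Digits).** *Consider an infinite run of the decoder, with any admissible local values. Put $\varepsilon_t=1-\max_ap_{t,a}$ and $E=\sum_{t\ge0}\beta^{-2t}\varepsilon_t$. Then*
$$q_0-\theta_0^2\ \ge\ E/4 .$$
*If $E=0$, there is a word $u$ with $\mathbf p_t=\mathbf e_{u_t}$ for all $t$ and $\theta_0=[u]$.*

*Proof.* Consider one transition. Write $r_a=p_aR_a$ with $R_a\in[0,\frac14]$, and put $\bar a=\sum_aap_a$ and $\bar r=\sum_ar_a$. By (shift),
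$$\theta^2=\bar a^2+2\bar a\bar r+\beta^{-2}\theta'^2.$$
Subtracting this from (square) gives
$$
\begin{aligned}
(q-\theta^2)-\beta^{-2}(q'-\theta'^2)
&=\Big(\sum_aa^2p_a-\bar a^2\Big)+2\Big(\sum_aaR_ap_a-\bar a\bar r\Big)\\
&=\sum_{a<b}p_ap_b\big((b-a)^2+2(b-a)(R_b-R_a)\big).
\end{aligned}
$$
Each bracket in the last sum is at least $(b-a)^2-\frac12(b-a)\ge\frac12$. Moreover,
$$\sum_{a<b}p_ap_b=\tfrac12\Big(1-\sum_ap_a^2\Big)\ge\tfrac12\big(1-\max_ap_a\big).$$
So in transition $t$ the difference is at least $\varepsilon_t/4$. Multiply by $\beta^{-2t}$ and sum over $t$. The sum telescopes to $q_0-\theta_0^2$, because $q_t-\theta_t^2$ is bounded.

If $E=0$, each $\mathbf p_t$ is a unit vector $\mathbf e_{u_t}$. Then $\theta_t=u_t+\theta_{t+1}/\beta$, and boundedness gives $\theta_0=[u]$. ∎

**Proposition 7 (Real Generators).** *For every $u\in\Sigma^{\mathbb N}$, the decoder with $\mathbf o=\mathbf p$ and the single start state $([u],[u]^2)$ is a generator for $u$.*

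*Proof.* For (existence), take
$$\theta_t=[u_tu_{t+1}\cdots],\qquad q_t=\theta_t^2,\qquad \mathbf p_t=\mathbf e_{u_t},\qquad \mathbf r_t=(\theta_t-u_t)\,\mathbf e_{u_t}.\tag{2}$$
For (forcing), Lemma 6 gives $E=0$ on every infinite run from this state. The word that the run reads has value $[u]$, so it is $u$. ∎

### 3.2 Computable Words

We now replace the real start state by a rational start polyhedron.

**Proposition 8 (Rational Generators).** *For every queue machine there is a rational loop with the following property. From an initial word $\sigma$ one can compute a rational start polyhedron that makes the loop a generator for the output of the machine on $\sigma$.*

*Proof.* Identify the queue alphabet with $\{0,\dots,m-1\}$, where we may assume $m\ge2$. Extend the decoder by program variables $\hat\theta,y,\hat y$ and $\zeta_z$ for $z\in Z$. Add local variables $\pi_\tau,\varphi_\tau$ for $\tau\in Z\times\Sigma$ and $o_\gamma$ for $\gamma\in\Gamma$. The new constraints are
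$$
\begin{aligned}
&\text{(control)}&&\pi_\tau\ge0,\quad \sum_z\pi_{z,a}=p_a,\quad\sum_a\pi_{z,a}=\zeta_z,\quad\zeta'_z=\sum_{\delta(\tau)=z}\pi_\tau,\\
&\text{(output)}&&o_\gamma=\sum_{\omega(\tau)=\gamma}\pi_\tau,\\
&\text{(write)}&&y=\sum_\tau[w(\tau)]\,\pi_\tau+\beta^{-\ell}y',\quad0\le y\le m,\\
&\text{(split)}&&\hat\theta'=\hat\theta=\sum_\tau\varphi_\tau,\quad0\le\varphi_\tau\le m\pi_\tau,\\
&\text{(product)}&&\hat y=\sum_\tau[w(\tau)]\,\varphi_\tau+\beta^{-\ell}\hat y',\quad0\le\hat y\le m^2 .
\end{aligned}
$$
The variable $y$ is meant to hold the value of everything the machine has yet to append, and $\hat y$ is meant to equal $\hat\theta y$. With $K$ the length of $\sigma$, the start polyhedron is
$$\boldsymbol\zeta=\mathbf e_{z_0},\qquad\theta=\hat\theta=[\sigma]+\beta^{-K}y,\qquad q=[\sigma]\,\theta+\beta^{-K}\hat y.\tag{3}$$

For (existence), let $u$ and $\tau_t$ solve (1). Extend (2) by
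$$\boldsymbol\zeta_t=\mathbf e_{z_t},\qquad\boldsymbol\pi_t=\mathbf e_{\tau_t},\qquad\hat\theta=[u],\qquad\boldsymbol\varphi_t=[u]\,\mathbf e_{\tau_t},$$
$$y_t=[w(\tau_t)w(\tau_{t+1})\cdots],\qquad\hat y_t=[u]\,y_t .$$
All loop constraints hold. By (1) we have $[u]=[\sigma]+\beta^{-K}y_0$. Multiplying this by $[u]$ gives the last equation of (3).

For (forcing), consider any infinite run that starts in (3), with any admissible local values. Let $\varepsilon_t$ and $E$ be as in Lemma 6. Each $\boldsymbol\pi_t$ is a probability vector. Put $\eta_t=1-\max_\tau\pi_{t,\tau}$ and $\eta_{-1}=0$.

We first bound $\eta_t$. By (control) and (3), some entry of $\boldsymbol\zeta_t$ is at least $1-\eta_{t-1}$. Since $\boldsymbol\pi_t$ has marginals $\boldsymbol\zeta_t$ and $\mathbf p_t$, we have $\pi_{t,(z,a)}\ge\zeta_{t,z}+p_{t,a}-1$. Hence $\eta_t\le\eta_{t-1}+\varepsilon_t$. As $\ell\ge2$,
$$\sum_t\beta^{-\ell t}\eta_t\ \le\ \sum_t\beta^{-2t}\sum_{i\le t}\varepsilon_i\ =\ \frac{E}{1-\beta^{-2}}\ \le\ 2E.\tag{4}$$

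Next we bound the error in the product. Put $\Delta_{t,\tau}=\varphi_{t,\tau}-\theta_0\pi_{t,\tau}$. By (split), and because $\hat\theta=\theta_0\in[0,m]$,
$$\sum_\tau\Delta_{t,\tau}=0\qquad\text{and}\qquad|\Delta_{t,\tau}|\le m\,\pi_{t,\tau}.$$
If $\tau^*$ maximizes $\pi_{t,\tau}$, it follows that
$$\sum_\tau[w(\tau)]\,\Delta_{t,\tau}=\sum_{\tau\ne\tau^*}\big([w(\tau)]-[w(\tau^*)]\big)\Delta_{t,\tau}\ \le\ m^2\eta_t.\tag{5}$$

Since $y$ and $\hat y$ are bounded, (write) and (product) unfold into convergent series. Together with (3) this gives
$$q_0-\theta_0^2=\beta^{-K}(\hat y_0-\theta_0y_0)=\beta^{-K}\sum_t\beta^{-\ell t}\sum_\tau[w(\tau)]\,\Delta_{t,\tau}.$$
Now apply Lemma 6, the bounds (4) and (5), and $\beta^K\ge16m^2$:
$$\frac E4\ \le\ q_0-\theta_0^2\ \le\ 2m^2\beta^{-K}E\ \le\ \frac E8 .$$
As $E$ is finite, $E=0$. Hence all $\eta_t$ vanish as well.

So the run reads a word $u$ with $\theta_0=[u]$, and $\boldsymbol\pi_t=\mathbf e_{\tau_t}$, where $\tau_t=(z_t,u_t)$ and $z_{t+1}=\delta(\tau_t)$. By (3) and (write), we also have $\theta_0=[\sigma\,w(\tau_0)w(\tau_1)\cdots]$. Infinite words with the same value are equal, so (1) holds. Thus the run follows the computation of the machine, and (output) gives $\mathbf o=\mathbf e_{\omega(\tau_t)}$ in transition $t$. ∎

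## 4 Characterization

We begin by showing that finite runs determine the states from which a loop can run forever. This yields the upper bound in our main theorem.

### 4.1 Finite and Infinite Runs

A state may have an unbounded set of successors, so the next lemma needs more than a diagonal argument. It is a real counterpart of the compactness theorem of Wang and Tan for integer runs ([22, Theorem 44]; see also [24, Lemma 7]). The estimate on slacks and the repair by a homogeneous run are their ideas. We include a proof that covers real coefficients.

**Lemma 9 (Compactness).** *For every loop there is a number $\rho>1$ with the following property. If runs of every finite length start in $\mathbf v_0$, then an infinite run with $|\mathbf v_t|=O(\rho^t)$ starts in $\mathbf v_0$.*

*Proof.* Let the loop be $A\mathbf v+B\mathbf v'\le\mathbf b$. Identify a sequence that starts in $\mathbf v_0$ with the formal series $V=\sum_t\mathbf v_t\xi^t$, padding finite sequences with zeros. Put $P=-(\xi A+B)$ and $R=B\mathbf v_0+\frac{\xi}{1-\xi}\mathbf b$. Then
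$$PV+R=\sum_{t\ge0}(\mathbf b-A\mathbf v_t-B\mathbf v_{t+1})\,\xi^{t+1}.$$
The first $T$ transitions are legal if and only if this *slack series* has nonnegative coefficients up to degree $T$.

Order the field $\mathbb R(\xi)$ by writing $f\succ0$ if the lowest Laurent coefficient of $f$ at $0$ is positive. Farkas' lemma holds over every ordered field. For each row $i$, it gives one of the following:

* a vector $Y$ with $PY\succeq0$ and $(PY)_i\succ0$, or
* a vector $W\succeq0$ with $W^TP=0$ and $W_i\succ0$.

Add up the vectors of each kind and multiply by the square of a common denominator. We obtain polynomial vectors $Y,W$ with
$$PY\succeq0,\qquad W\succeq0,\qquad W^TP=0,\qquad (PY+W)_i\succ0\ \text{ for all } i.$$
Let $I=\{i:W_i\ne0\}$. Since $W^TPY=0$, the entry $(PY)_i$ vanishes exactly for $i\in I$. A subscript $I$ selects these rows.

*Constants.* For $i\in I$ write $W_i=\xi^{k_i}(w_{i,0}+w_{i,1}\xi+\cdots)$. Scale $W$ so that all $w_{i,0}\ge1$, and let $c\ge1$ bound all $|w_{i,j}|$. Choose a matrix $G$ over $\mathbb R(\xi)$ with $P_IGP_I=P_I$, and an integer $e\ge0$ such that $\xi^eG$ has no pole at $0$.

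Take $\rho$ larger than $1+c$ and larger than the exponential growth rate of the Laurent coefficients of $G$. Each nonzero entry of $\xi PY$ has the form $f=f_k\xi^k+f_{k+1}\xi^{k+1}+\cdots$ with $f_k>0$. Increase $\rho$ until $\sum_{j>k}|f_j|\rho^{k-j}\le f_k/2$ for all these entries. Let $k^*\ge0$ be an integer bounding their orders $k$. These choices depend only on the loop.

*Part 1: the rows in $I$.* Let $D=PV+R$ be the slack series of a run of length $T$. Then $W^TD=W^TR$. The coefficients of $W^TR$ are bounded in absolute value by a constant $c_0$ that does not depend on the run.

Let $\lambda_t$ be the coefficient of $\xi^t$ in $\sum_{i\in I}\xi^{k_i}D_i$. For $t\le T$, comparing coefficients gives
$$\lambda_t\le c_0+c\sum_{j<t}\lambda_j ,\qquad\text{and hence}\qquad\lambda_t\le c_0(1+c)^t.$$
So for $i\in I$ and $t+k_i\le T$, the coefficient of $\xi^t$ in $D_i$ lies in $[0,\,c_0(1+c)^{t+k_i}]$.

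Take runs $V^{(T)}$ of all lengths $T$. Along a subsequence, $P_IV^{(T)}$ converges coefficientwise to a series $F$. The coefficients of $F$ are $O((1+c)^t)$, and those of $F+R_I$ are nonnegative. Multiplication by a fixed Laurent series preserves coefficientwise limits of power series, so $P_IGF=F$.

Put $N=k^*+e$. As $U$ ranges over the runs of length $N$ from $\mathbf v_0$, the coefficients of $P_IU$ up to degree $N$ range over a polyhedron. Polyhedra are closed, so some such run satisfies $P_IU\equiv F\pmod{\xi^{N+1}}$. Define
$$\tilde V=U+G(F-P_IU),$$
which is just $U$ if $I=\emptyset$. Then $P_I\tilde V=F$ and $\tilde V\equiv U\pmod{\xi^{k^*+1}}$, and the coefficients of $\tilde V$ are $O(\rho^t)$. Thus $\tilde V$ starts in $\mathbf v_0$. Its slack can be negative only in rows outside $I$ and in degrees above $k^*$.

*Part 2: the other rows.* The series $H=\xi Y/(1-\rho\xi)$ has constant term zero and coefficients $O(\rho^t)$, and $P_IH=0$. A row of $PH$ outside $I$ equals $f/(1-\rho\xi)$, with $f$ as above. Its coefficient in degree $t$ is zero for $t<k$ and at least $\frac12f_k\rho^{t-k}$ for $t\ge k$. Therefore $\tilde V+\kappa H$ is an infinite run for every sufficiently large constant $\kappa$. ∎

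### 4.2 Convex Sets

**Theorem 10 (Characterization).** *Let $n\ge1$ and $S\subseteq\mathbb R^n$.*

*(a) $S$ is the nontermination set of a linear lasso program if and only if $S$ is convex and $F_\sigma$. The program can be chosen to have $n+4$ variables and a rational loop that depends only on $n$.*

*(b) $S$ is the nontermination set of a rational linear lasso program if and only if $S$ is convex and $\Sigma^0_2$. The loop can be chosen to depend only on $n$, and the stem can be computed from a description of $S$.*

We need two lemmas. The first describes $S$ by countably many integer inequalities in one additional variable. For $\mathcal K\subseteq\mathbb Z^n\times\mathbb Z\times\mathbb Z$, consider the condition
$$h\ge\max(1,|\mathbf x|)\qquad\text{and}\qquad\mathbf a^T\mathbf x+b+ch\ge0\ \text{ for all }(\mathbf a,b,c)\in\mathcal K.\tag{6}$$
It is classical that convex $F_\sigma$ sets are projections of closed convex sets (cf. [10]). We need the following effective form.

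**Lemma 11 (Lifting).** *For every convex $F_\sigma$ set $S\subseteq\mathbb R^n$ there is an infinite set $\mathcal K$ such that $\mathbf x\in S$ if and only if (6) holds for some $h$. If $S$ is $\Sigma^0_2$, then $\mathcal K$ can be enumerated from a description of $S$.*

*Proof.* Write $S=\bigcup_jF_j$ and put $C_k=[-k,k]^n\cap(F_1\cup\dots\cup F_k)$ for $k\ge1$. Let $\mathcal K$ consist of the integer triples with $c\ge1$ and
$$\mathbf a^T\mathbf y+b+ck^2>0\qquad\text{for all }k\ge1\text{ and all }\mathbf y\in C_k.\tag{7}$$
It contains $(\mathbf 0,b,1)$ for all $b\ge0$, so it is infinite. If $\mathbf x\in C_k$, then (6) holds with $h=k^2$.

For the converse, suppose first that $S=\emptyset$. Then $\mathcal K$ contains $(\mathbf 0,b,1)$ for all $b\in\mathbb Z$, and (6) has no solution. Now let $S\neq\emptyset$, and put
$$\mathcal D=\bigcup_kC_k\times\{k^2\},\qquad\mathcal E=\operatorname{conv}\mathcal D+\{\mathbf 0\}\times\mathbb R_{\ge0}.$$
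Since $S$ is convex, $\mathcal E$ projects into $S$.

We claim that $\mathcal E$ is closed. By Carathéodory's theorem, each term of a convergent sequence in $\mathcal E$ has the form
$$\sum_{i=1}^{n+2}\lambda_i(\mathbf y_i,k_i^2)+(\mathbf 0,r),$$
with convex weights $\lambda_i$, points $\mathbf y_i\in C_{k_i}$ and $r\ge0$. The numbers $r$, $\lambda_i$ and $\lambda_ik_i^2$ are bounded along the sequence. Pass to a subsequence on which they converge and on which, for each $i$, one of the following holds.

* The index $k_i$ is constant, and $\mathbf y_i$ converges in the compact set $C_{k_i}$.
* The index $k_i$ tends to infinity. Then $\lambda_i\to0$ and $|\lambda_i\mathbf y_i|\le\lambda_ik_i\to0$. So the $i$-th summand converges to a point of $\{\mathbf 0\}\times\mathbb R_{\ge0}$.

The limit weights of the first kind sum to $1$. Hence the limit lies in $\mathcal E$, which proves the claim.

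Thus $\mathcal E$ is the epigraph of a closed proper convex function. Such a function is the supremum of its affine minorants [17, Theorem 12.1]. Let $\mathbf x\notin S$ and $h\in\mathbb R$. Then $(\mathbf x,h)\notin\mathcal E$, so there is an $\mathbf a\in\mathbb R^n$ with
$$\mathbf a^T\mathbf x+h<\mu(\mathbf a):=\inf\{\mathbf a^T\mathbf y+k^2:k\ge1,\ \mathbf y\in C_k\}.$$
The function $\mu$ is concave. It is finite everywhere, because $\mathbf a^T\mathbf y+k^2\ge k^2-nk|\mathbf a|$. Hence it is continuous, and we may take $\mathbf a$ rational. Choose a rational $b$ with $\mathbf a^T\mathbf x+h<-b<\mu(\mathbf a)$. A positive multiple of $(\mathbf a,b,1)$ lies in $\mathcal K$ and shows that $(\mathbf x,h)$ violates (6).

It remains to enumerate $\mathcal K$. For a given triple with $c\ge1$, condition (7) holds automatically when $k>n|\mathbf a|+|b|$. For each of the finitely many other $k$, it says that the compact polytope
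$$\{\mathbf y\in[-k,k]^n:\mathbf a^T\mathbf y+b+ck^2\le0\}$$
misses $F_j$ for every $j\le k$. The polytope misses $F_j$ if and only if finitely many of the boxes enumerated for $j$ cover it. Whether a given finite list of boxes covers it is decidable. ∎

The second lemma lets a loop test these inequalities one after another. We use the instruction alphabet
$$\Gamma=\{-1,0,1\}^{n+2}\cup\{\mathsf{test},\mathsf{skip}\}.$$
By expanding each coordinate in binary, write $\mathbf k\in\mathbb Z^{n+2}$ as $\sum_{i<N}2^i\boldsymbol\gamma_i$ with $\boldsymbol\gamma_i\in\{-1,0,1\}^{n+2}$. The *block* of $\mathbf k$ is the word $\boldsymbol\gamma_0\cdots\boldsymbol\gamma_{N-1}\,\mathsf{test}$. A word $\alpha\in\Gamma^{\mathbb N}$ *lists* $\mathcal K$ if deleting all letters $\mathsf{skip}$ leaves the concatenated blocks of an enumeration of $\mathcal K$.

**Lemma 12 (Testing).** *A generator for a word that lists $\mathcal K$ can be extended by $n+2$ variables $\mathbf x,h,s$ to a linear lasso program with the following properties.*

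1. *The stem copies the input to $\mathbf x$ and chooses $h\ge1$. The loop keeps both constant.*
2. *An infinite execution with given values of $\mathbf x$ and $h$ exists if and only if (6) holds.*
3. *For fixed $n$, the loop depends only on the loop of the generator, and the stem only on its start polyhedron. Both constructions preserve rationality and are effective on rational data.*

*Proof.* Multiply the constant term of every constraint of the generator by $h$, both in its loop and in its start polyhedron. The constraints remain linear. For fixed $h>0$, their solutions are the old solutions multiplied by $h$. So on an infinite run from the scaled start polyhedron, $o_\gamma=h$ if $\gamma$ is the current letter, and $o_\gamma=0$ otherwise.

The stem copies the input, chooses $h\ge1$, sets $s=0$, and chooses a point of the scaled start polyhedron. To the loop we add
$$\mathbf x'=\mathbf x,\qquad h'=h\ge1,\qquad|\mathbf x|\le h,\qquad|s|,|s'|\le(n+2)h.\tag{8}$$
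Write $\hat{\mathbf x}=(\mathbf x,1,h)$. The instructions have the following meaning.

| Instruction | Condition |
|---|---|
| $\boldsymbol\gamma\in\{-1,0,1\}^{n+2}$ | $s'=\frac12(s+\boldsymbol\gamma^T\hat{\mathbf x})$ |
| $\mathsf{test}$ | $s\ge0$ and $s'=0$ |
| $\mathsf{skip}$ | $s'=s$ |

Each condition is a conjunction of affine inequalities $f\le0$, and (8) implies $f\le2(n+2)h$ for each of them. For every instruction $\gamma$ and each of its inequalities, add the loop constraint
$$f\le2(n+2)(h-o_\gamma).$$
This enforces $f\le0$ when $o_\gamma=h$, and it follows from (8) when $o_\gamma=0$.

On an infinite execution, $s$ therefore follows the generated instructions. If $h\ge\max(1,|\mathbf x|)$, these instructions preserve the bound on $|s|$, so only a test can fail. Starting from $s=0$, the block of $\mathbf k$ reaches its test with $s=2^{-N}\mathbf k^T\hat{\mathbf x}$. Hence all tests succeed if and only if (6) holds. ∎

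*Proof (of Theorem 10).*

*Part 1: the conditions are necessary.* Let $S=\mathrm{NT}(L)$. A convex combination of infinite executions is an infinite execution, so $S$ is convex.

Let $S_{k,T}$ be the set of inputs of executions that have $T$ loop transitions and satisfy $|\mathbf v_0|\le k$. It is a projection of a polyhedron and hence a polyhedron. We claim that
$$S=\bigcup_k\bigcap_TS_{k,T}.\tag{9}$$
The inclusion from left to right is clear. Conversely, let $\mathbf x\in\bigcap_TS_{k,T}$. For each $T$, the states $\mathbf v_0$ that witness $\mathbf x\in S_{k,T}$ form a nonempty compact polyhedron. These polyhedra decrease with $T$, so they have a common point. By Lemma 9, an infinite run starts in that point, and so $\mathbf x\in S$.

By (9), $S$ is $F_\sigma$. If $L$ is rational, we can compute the polyhedra $S_{k,T}$. Given $k$, we enumerate the rational open boxes that miss some $S_{k,T}$. Their union is the complement of $\bigcap_TS_{k,T}$, so $S$ is $\Sigma^0_2$.

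*Part 2: the conditions are sufficient.* Let $S$ be convex and $F_\sigma$, and take $\mathcal K$ from Lemma 11.

For (a), choose a word that lists $\mathcal K$, and identify $\Gamma$ with $\{0,\dots,m-1\}$. Proposition 7 gives a generator for this word. It has two program variables and a rational loop that depends only on $n$. Lemma 12 turns it into a program with $n+4$ variables and nontermination set $S$.

For (b), a description of $S$ yields a Turing machine that prints the blocks of an enumeration of $\mathcal K$. By Lemma 4 we can compute an initial word on which the universal queue machine for $\Gamma$ outputs a word listing $\mathcal K$. Now apply Proposition 8 and Lemma 12. The queue machine depends only on $n$, and hence so does the loop. ∎

## 5 Consequences

### 5.1 Shapes and Executions

By Lemma 9, the states from which a loop can run forever form an intersection of polyhedra, and hence a closed convex set. For the loop of Theorem 10(a), call this set $\mathcal N_n\subseteq\mathbb R^{n+4}$, with coordinates $(\mathbf x,h,s,\theta,q)$.

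**Corollary 13 (Universal Slices).** *For every compact convex $S\subseteq[-1,1]^n$ there is a real number $\theta$ such that*
$$S=\{\mathbf x:(\mathbf x,1,0,\theta,\theta^2)\in\mathcal N_n\}.$$

*Proof.* A compact convex set is the intersection of the rational half-spaces that contain it. Let $\alpha$ list all integer triples $(\mathbf a,b,0)$ with $\mathbf a^T\mathbf x+b\ge0$ on $S$. Put $\theta=[\alpha]$, and apply Proposition 7 and Lemma 12 with $h=1$. ∎

**Corollary 14 (Forced Executions).** *For every computable $u\in\{0,1\}^{\mathbb N}$ there is a nonterminating rational linear lasso program with a variable that has value $u_t$ in state $\mathbf v_t$ of every infinite execution.*

*Proof.* The set $\{([u],[u]^2)\}$ is convex and $\Sigma^0_2$. By Theorem 10(b) it is the nontermination set of a rational program. Run the decoder with $m=2$ in parallel with this program, starting from the input, and make $p_1$ a program variable. The claim follows from Proposition 7. ∎

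### 5.2 Decision Problems

**Corollary 15 (Termination).** *Termination of rational linear lasso programs over the reals is $\Pi^0_2$-complete. This already holds for one fixed loop, with only the stem varying.*

*Proof.* By the argument for (9), a program is nonterminating if and only if there is a $k$ such that $S_{k,T}\ne\emptyset$ for all $T$. This is a $\Sigma^0_2$ condition.

For hardness, consider a statement $\exists j\,\forall i\,Q(j,i)$ with $Q$ decidable. Let $F_j=\mathbb R$ if $\forall i\,Q(j,i)$, and $F_j=\emptyset$ otherwise. To describe $F_j$, search for a counterexample $i$ and enumerate all boxes once one is found. The set $\bigcup_jF_j$ is convex, and it is nonempty if and only if the statement is true. Apply Theorem 10(b) with $n=1$. ∎

In particular, neither the terminating nor the nonterminating rational lassos are computably enumerable. So no sound extension of geometric nontermination arguments by finite, effectively checkable certificates covers all nonterminating lassos. The same holds for termination arguments.

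**Corollary 16 (Equivalence).** *Deciding whether two rational linear lasso programs have the same nontermination set is $\Pi^1_1$-complete. This already holds for $n=2$, with one of the programs fixed.*

*Proof.* Equality of two $\Sigma^0_2$ sets is an arithmetical condition under a universal quantifier over reals, so it is $\Pi^1_1$.

It is $\Pi^1_1$-complete to decide that a computable tree $\mathcal T$ of finite sequences of positive integers has no infinite path [18]. Let $X\subseteq\mathbb R$ be the complement of the set of irrationals in $(0,1)$ whose continued fraction expansion is a path of $\mathcal T$. Then $X$ is the union of the following closed sets:

* the rays $(-\infty,0]$ and $[1,\infty)$,
* the rational points,
* the closed continued fraction intervals of the finite sequences outside $\mathcal T$.

So from $\mathcal T$ we can compute a description of
$$S_{\mathcal T}=\{(x_1,x_2):x_2>x_1^2\}\cup\{(x_1,x_1^2):x_1\in X\}.$$
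This set is convex, because $x_1^2$ is strictly convex. It equals $\{x_2\ge x_1^2\}$ if and only if $\mathcal T$ has no infinite path. Apply Theorem 10(b) to both sets. ∎

### 5.3 How Much Nondeterminism Is Needed

The loops above make several choices in each iteration. One choice is enough.

**Proposition 17 (One Nondeterministic Assignment).** *Apart from the bound $n+4$ on the number of variables, Theorem 10 and Corollaries 15 and 16 remain true for loops of the following form. The variable $h$ is not modified, and the stem may be nondeterministic.*

```
while (G·(h, r_0, ..., r_k) <= g):
  r_0 := r_1;  ...;  r_{k-1} := r_k;  r_k := nondet();
```

*Proof.* In the programs constructed for Theorem 10, the variable $h\ge1$ is constant. On infinite runs, all other variables are bounded by a multiple of $h$ that depends only on the loop. After rescaling, we may write the states as $(h,\mathbf v)$ with $\mathbf v\in\mathbb R^N$ and $|\mathbf v|\le h$.

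Encode such a state by the *frame* $(0,\,2h+v_1,\dots,2h+v_N)$. Take $k=2N+1$, so that the registers hold two frames. Let $\Phi$ be the system of affine inequalities $f\le0$ that expresses the following:

* $r_{N+1}=0$, and $r_j\ge h$ for $j\notin\{0,N+1\}$;
* the states encoded by $r_1,\dots,r_N$ and by $r_{N+2},\dots,r_{2N+1}$ form a transition of the old loop.

The new guard consists of $h\ge1$, of $0\le r_j\le3h$ for all $j$, and of $f\le Cr_0$ for every inequality of $\Phi$. Here $C$ is a positive integer so large that the first two conditions imply $f\le Ch$. The new stem puts the frame of a state allowed by the old stem into $r_0,\dots,r_N$, and leaves the other registers arbitrary.

On an infinite execution, induction shows that $r_0=0$ and $\Phi$ holds at all times divisible by $N+1$. So the stream of register values encodes an infinite execution of the old program.

Conversely, concatenate the frames of an old infinite execution. At times divisible by $N+1$, the system $\Phi$ holds. At all other times $r_0\ge h$, so $f\le Ch\le Cr_0$. Thus the guard always holds, and the nontermination set is unchanged. ∎

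The linear part of this update has only the eigenvalues $0$ and $1$. So these loops differ from the class treated by Leike and Heizmann only in the assignment `r_k := nondet()`. For their class, a stem does not cause undecidability. The proof uses facial reduction [5].

**Proposition 18 (Deterministic Loops).** *Termination is decidable for rational linear lasso programs with an arbitrary stem and a loop of the form $G\mathbf v\le\mathbf g\wedge\mathbf v'=M\mathbf v+\mathbf c$, where all eigenvalues of $M$ are real and nonnegative.*

*Proof.* Homogenize with a new coordinate $h$. The update becomes a matrix $\hat M$ with nonnegative eigenvalues, and the guard becomes a list of linear forms $g_j\ge0$. Let $\mathcal F$ be the cone defined by

* $h\ge0$,
* the homogenized inequalities of the polyhedron of states that the stem can produce, and
* $g_j\hat M^t\ge0$ for all $j$ and $t$.

The program is nonterminating if and only if $\mathcal F$ has a point with $h>0$.

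We maintain a subspace $\mathcal V\supseteq\mathcal F$ with a real algebraic basis, starting with the whole space. For $t>d$, the form $g_j\hat M^t$ is a sum of terms $t^k\lambda^tf_{j,k,\lambda}$, with $\lambda>0$ and computable algebraic linear forms $f_{j,k,\lambda}$. Let $f_j$ be the form of the fastest growing term that does not vanish on $\mathcal V$, if there is such a term. Then $f_j\ge0$ on $\mathcal F$.

Restrict the forms defining $\mathcal F$ and the forms $f_j$ to $\mathcal V$. Discard those that vanish, normalize the others, and call the resulting set $\Lambda$. For each $j$, the restrictions of $g_j\hat M^t$ are eventually zero or converge in direction to $f_j$. Hence $\Lambda$ is compact. By separation, one of two cases holds.

1. *All forms in $\Lambda$ are positive at some point of $\mathcal V$.* These points form an open subset of $\mathcal V$, so one of them is algebraic. We can verify such a point, because the dominant terms give a computable bound on the values of $t$ that need checking. The point lies in $\mathcal F$. So the program is nonterminating if and only if $h$ does not vanish on $\mathcal V$.
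2. *A positive combination of finitely many forms in $\Lambda$ is zero.* These forms vanish on $\mathcal F$. We replace $\mathcal V$ by the kernel of one of them.

We search for both kinds of witness in parallel. The second case lowers the dimension of $\mathcal V$, so the procedure stops. ∎

## 6 Related Work

The first group of related results concerns loops without a stem. Tiwari [21] and Braverman [6] decided termination of deterministic loops over the reals and the rationals. Karimov, Ouaknine and Worrell [8] decided the nondeterministic case and obtained complete termination and nontermination arguments. Wang and Tan [22] and Zhao, Zhao and Gan [24] determined its complexity. These results decide whether some infinite run exists. We know of no earlier description of the class of nontermination sets.

A second group gives lower bounds. Termination of a deterministic loop from a given state contains the Positivity problem for linear recurrences, whose decidability is open [3, 16]. Over the integers, Ben-Amram, Genaim and Masud [2] proved EXPSPACE-hardness with initial conditions. Integer termination is now known to be undecidable [9] and $\Pi^0_2$-complete [24] even without a stem. Zhao et al. also show that the existence of an affine ranking function relative to a polyhedral initial set is $\Sigma^0_2$-complete. The integer simulations rely on integrality to select one branch, which is not available over the reals.

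Several ingredients of Section 3 come from other areas.

* Storing an infinite word in the digits of a real number, with gaps between the digits, goes back at least to Siegelmann and Sontag [20].
* The decoder relaxes a disjunction in the manner of Balas [1], and (split) relaxes a product in the manner of McCormick [13].
* Monniaux [14] places configurations on a parabola to keep convex combinations from interfering with a simulation, in his work on polyhedral invariants (see also [15]). Zhao et al. [24] use quadratic clocks whose errors are detected only later in the run.
* Repeated linear steps that approximate a disc or a square function appear in the work of Ben-Tal and Nemirovski [4] and of Yarotsky [23].

Finally, Theorem 10 can be read as a result on representations of convex sets. Finite linear programs represent only polyhedra, and semidefinite programs do not represent all convex semialgebraic sets [19]. One finite block of linear constraints, repeated forever after an initial condition, represents every convex $F_\sigma$ set. Grząślewicz [7] constructed a convex set that has all compact convex subsets of a ball as sections. Corollary 13 obtains a set of this kind from a rational loop.

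## 7 Conclusion

We characterized the nontermination sets of linear lasso programs with real-valued variables and non-strict inequalities. They are the convex $F_\sigma$ sets, and for rational coefficients the convex $\Sigma^0_2$ sets. Every nonterminating lasso has an infinite execution that is bounded by a geometric sequence. However, a stem can force all infinite executions to spell out any computable binary word, and no effectively checkable kind of nontermination argument covers all rational lassos.

Our characterization does not cover strict inequalities or variables restricted to $\mathbb Q$. We also leave open which sets arise from deterministic loops with complex eigenvalues. Deciding membership in those sets contains the Positivity problem.

## References

1. E. Balas. Disjunctive programming. *Annals of Discrete Mathematics* 5, 1979.
2. A. M. Ben-Amram, S. Genaim, A. N. Masud. On the termination of integer loops. *ACM TOPLAS* 34(4), 2012.
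3. A. M. Ben-Amram, S. Genaim, J. Ouaknine, J. Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752.
4. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26(2), 2001.
5. J. M. Borwein, H. Wolkowicz. Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society* 30, 1981.
6. M. Braverman. Termination of integer linear programs. *CAV*, 2006.
7. R. Grząślewicz. A universal convex set in Euclidean space. *Colloquium Mathematicum* 45, 1981.
8. T. Karimov, J. Ouaknine, J. Worrell. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.
9. T. Karimov, J. Ouaknine, J. Worrell. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.
10. V. Klee. Some characterizations of convex polyhedra. *Acta Mathematica* 102, 1959.
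11. D. Kozen. *Automata and Computability*. Springer, 1997.
12. J. Leike, M. Heizmann. Geometric nontermination arguments. *TACAS*, 2018. arXiv:1609.05207.
13. G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming* 10, 1976.
14. D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica* 56, 2019.
15. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.
16. J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. *SODA*, 2014.
17. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
18. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
19. C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry* 2(1), 2018.
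20. H. T. Siegelmann, E. D. Sontag. Analog computation via neural networks. *Theoretical Computer Science* 131, 1994.
21. A. Tiwari. Termination of linear programs. *CAV*, 2004.
22. X. Wang, H. Tan. The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692.
23. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
24. Y. Zhao, T. Zhao, T. Gan. On the termination of linear constraint loops. arXiv:2612.20477.

## Appendix: List of Notation

| Symbol | Meaning |
|---|---|
| $n$, $d$ | number of inputs, number of program variables |
| $\mathbf x$, $\mathbf v$ | an input, a program state |
| $\mathrm{NT}(L)$ | the nontermination set of $L$ |
| $\Sigma$, $m$, $\beta$ | the digit alphabet, its size, the base $4m$ |
| $[u]$ | the value $\sum_tu_t\beta^{-t}$ of a word |
| $\theta$, $q$ | the value of the unread digits, its intended square |
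| $\varepsilon_t$, $\eta_t$ | the mass outside the largest entry of $\mathbf p_t$ and of $\boldsymbol\pi_t$ |
| $\sigma$, $K$, $\ell$ | the initial queue, its length, the length of appended words |
| $\Gamma$, $\mathbf o$ | the instruction alphabet, the output of a generator |
| $\mathcal K$ | the integer inequalities to be tested |
| $h$, $s$ | the scale chosen by the stem, the accumulator |
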